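# A Short Proof of the Error Bound for Kernel-Based Sensor Network Localization

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the error bound of Nguyen, Jordan, and Sinopoli for locating sensors with a grid of disc classifiers. We assume i.i.d. positions, a kernel matrix that treats the sensors symmetrically and has bounded mean diagonal, and discs that cover the sensors uniformly, including near the boundary. The proof rests on one cancellation: when the centers of the accepted discs are compared with those of the discs containing the sensor, only misclassified discs remain. The localization error is therefore bounded linearly in the classification error, and the original cube-root bound follows. No union bound, geometry of disc intersections, optimization of the grid, or uniform convergence theorem is needed. The training error is a sum over base sensors, as originally defined. If it is averaged instead, we prove the bound with an additional factor $(L/R)^{4/3}$, where $L$ is the side of the field and $R$ the disc radius, and show that this factor is necessary.

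Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Localization, support vector machines, centroid estimate, stability

## 1. INTRODUCTION

A sensor can learn its position from the answers to many yes-or-no questions. Nguyen et al. [2005] cover an $L\times L$ field with discs of radius $R$, spaced $L/k$ apart. For each disc they train a support vector machine (SVM) on $n$ base sensors to decide membership from signal strengths. Any other sensor estimates its position $x$ by the mean $\hat x$ of the centers of the discs that accept it. Their Proposition 3.1 states that, for i.i.d. positions, a uniform cover and a suitable $k$,

$$\mathbb E\|x-\hat x\|\le O\Big(L^{1/3}R^{2/3}\big(\epsilon(R)+O(1/\sqrt n)\big)^{1/3}\Big),\tag{1}$$

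where $\epsilon(R)$ bounds the training errors.

Their argument, the only one we know for Eq. (1), has four steps. It quotes a generalization bound from Vapnik [1998], applies a union bound to the discs containing $x$, asserts that the intersection of these discs determines $x$ to within $O(L/k)$, and balances the resulting terms in $k$. Completing it takes further work. The geometric assertion needs a proof, the union bound omits discs that wrongly accept the sensor, and error probabilities averaged over $x$ are applied to discs selected by $x$.

In this article, we count the wrong answers instead of asking that all answers be right. A single identity bounds the effect of each mistake on $\hat x$. Linearity of expectation then finishes the analysis, so the only statistical input is a bound in expectation for one SVM, which we prove in a few lines.

The ingredients have precedents. Averaging the positions of nearby beacons is the centroid method of Bulusu et al. [2000]. Bounding a loss by a count of binary mistakes is standard for output codes [Allwein et al. 2000]. The closest idea to ours is the reduction of ordinal regression to classification by Li and Lin [2006], which may be seen as a one-dimensional analogue. Our treatment of the SVM is the stability argument of Bousquet and Elisseeff [2002], in the form taught by Shalev-Shwartz and Ben-David [2014, Ch. 13]. Tran and Nguyen [2008] bound the error of a different SVM localization scheme, based on hop counts.

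Section 2 deals with one classifier, and Section 3 completes the proof. Section 4, which the proof does not use, treats other readings of the original statement. Section 5 concludes.

## 2. CLASSIFICATION USING KERNEL METHODS

Consider sensors at positions $x_1,\dots,x_m$, the first $n<m$ being base sensors. Their signals determine a positive semidefinite matrix $K$, which we write as $K_{ij}=\langle\Phi_i,\Phi_j\rangle$. We assume the following.

**(A1)** The positions are i.i.d., relabeling the sensors preserves the joint law of the positions and $K$, and $\mathbb EK_{11}\le\kappa^2$.

Any fixed bounded kernel evaluated at i.i.d. positions qualifies. The symmetry also holds for the three tiers of signal kernels in Nguyen et al. [2005, Sec. 3.2], when each signal is a function of two positions plus i.i.d. noise.

Fix a region $C$, and set $y_i=1$ if $x_i\in C$ and $y_i=-1$ otherwise. The hinge loss of sensor $i$ is $\ell_i(u)=(1-y_i\langle u,\Phi_i\rangle)_+$. For a fixed $c>0$, the SVM computes the minimizer $w$ of

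$$F(u)=\|u\|^2+\frac cn\sum_{i=1}^n\ell_i(u)$$

and classifies sensor $j$ by the sign of $\langle w,\Phi_j\rangle$. This is the primal problem of Nguyen et al. [2005, Sec. 4]; its dual has the box constraint $0\le\alpha_i\le c/(2n)$. As in their Section 3.3, the *training error* is $e=\sum_{i\le n}\ell_i(w)$.

We claim that, for $j>n$,

$$P(\text{sensor } j\text{ is misclassified})\le\mathbb E\,\ell_j(w)\le\frac{\mathbb Ee+c\kappa^2}{n}.\tag{2}$$

The first inequality holds because a mistake has hinge loss at least 1. For the second, let $F'$ and $w'$ be the objective and minimizer when sensor $j$ replaces sensor 1, and put

$$T=\ell_j(w)-\ell_1(w)+\ell_1(w')-\ell_j(w').$$

By strong convexity, $F(w')-F(w)$ and $F'(w)-F'(w')$ are each at least $\|w-w'\|^2$. Their sum is $cT/n$, and $\ell_i$ is $\|\Phi_i\|$-Lipschitz, so

$$\frac{2n}{c}\|w-w'\|^2\le T\le(\|\Phi_1\|+\|\Phi_j\|)\,\|w-w'\|.\tag{3}$$

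Hence $T\le\frac{c}{2n}(\|\Phi_1\|+\|\Phi_j\|)^2\le\frac cn(K_{11}+K_{jj})$. The losses are integrable because $\|w\|^2\le F(0)=c$, and symmetry gives $\mathbb ET=2(\mathbb E\ell_j(w)-\mathbb Ee/n)$. This proves Eq. (2).

## 3. LOCALIZATION IN AD HOC SENSOR NETWORKS

### 3.1 Problem Statement

The positions have an arbitrary distribution with support $\Omega\subseteq[0,L]^2$. We wish to estimate $x=x_j$ for some $j>n$. Fix $k\ge1$ and write $h=L/k$ and $\lambda=L/R$.

The original analysis assumes a uniform cover, in which every position lies in about $\pi(R/h)^2$ discs. We make this precise as follows.

**(A2)** The discs are closed and have radius $R$, with $h/\sqrt2\le R\le L$. Their centers form a subset $G\subseteq[-L,2L]^2$ of an axis-parallel square lattice of spacing $h$, and $G$ contains every lattice point within distance $R$ of $\Omega$.

The condition $R\ge h/\sqrt2$ says that the lattice of discs leaves no holes. The last condition says that the cover does not thin out at the boundary. Section 4.3 shows that it cannot be dropped.

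### 3.2 Algorithm Description

For each $v\in G$, train an SVM for the disc centered at $v$, and let $e_v$ be its training error. Let $\epsilon(R)$ be an upper bound on these errors; we need only $\mathbb Ee_v\le\epsilon(R)$ for all $v$.

Let $B$ be the set of centers whose classifiers accept the sensor. The estimate $\hat x$ is the mean of $B$ [Nguyen et al. 2005, Fig. 2]. If $B$ is empty, $\hat x$ is any fixed point of the field. In both cases,

$$\sum_{v\in B}(v-\hat x)=0.$$

### 3.3 Localization Error Analysis

Let $A$ be the set of centers within distance $R$ of $x$. Then $D=|A\triangle B|$ is the number of classifiers that err. By the last display,

$$|A|\,(x-\hat x)=\sum_{v\in A}(x-v)+\Big[\sum_{v\in A}(v-\hat x)-\sum_{v\in B}(v-\hat x)\Big].\tag{4}$$

In the bracket, all but $D$ terms cancel. Each remaining term has norm at most $3\sqrt2L$, the diameter of $[-L,2L]^2$.

For the first sum, note that each row of $A$ consists of all points of a progression of step $h$ in an interval centered at the abscissa of $x$. Its mean abscissa is therefore within $h/2$ of that of $x$. The same holds for columns, so the sum has norm at most $|A|h/\sqrt2$. Thus

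$$\|x-\hat x\|\le\frac h{\sqrt2}+3\sqrt2\,L\,\frac{D}{|A|}.\tag{5}$$

The square inscribed in the disc about $x$ gives $|A|\ge\lfloor\sqrt2R/h\rfloor^2\ge k^2/(2\lambda^2)$, while $|G|\le(3k+1)^2\le16k^2$. Let $\delta=\mathbb ED/|G|$ be the average error probability of the classifiers. Taking expectations,

$$\mathbb E\|x-\hat x\|\le L/k+136\,L\lambda^2\delta,\tag{6}$$

and $\delta\le(\epsilon(R)+c\kappa^2)/n$ by Eq. (2).

It remains to put this linear bound in the form of Eq. (1). The error never exceeds $3\sqrt2L$, and $\min(p,q)\le p^{2/3}q^{1/3}$. Since $18\cdot136<14^3$,

$$\mathbb E\|x-\hat x\|\le L/k+14\,L^{1/3}R^{2/3}\min(\lambda^2,\lambda^4\delta)^{1/3}.\tag{7}$$

With $b=(1+c\kappa^2)\lambda^6$, the minimum is at most $\epsilon(R)+b/n$: use its second entry if $n\ge\lambda^4$, and its first otherwise. We have arrived at the main result.

**PROPOSITION 3.1.** *Under (A1) and (A2), for every $n$,*

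$$\mathbb E\|x-\hat x\|\le\frac Lk+136\,\frac{L^3}{R^2}\cdot\frac{\epsilon(R)+c\kappa^2}{n}.$$

*If also $k\ge a\,(L/R)^{2/3}(\epsilon(R)+1/\sqrt n)^{-1/3}$ for some $a>0$, then*

$$\mathbb E\|x-\hat x\|\le(14+1/a)\,L^{1/3}R^{2/3}\big(\epsilon(R)+b/\sqrt n\big)^{1/3},\tag{8}$$

*where $b=(1+c\kappa^2)(L/R)^6$. Once $n\ge b^2$, Eq. (8) holds with $1$ in place of $b$.*

Three consequences are worth recording.

(1) The value of $k$ chosen by Nguyen et al. is the case of equality in our condition, so Eq. (8) is their bound (1). Its outer constant does not depend on $L$, $R$, the kernel or the distribution. For $n\ge b^2$, neither does its inner constant.

(2) Refining the grid adds no penalty for the number of classifiers. In particular, any $k\ge a\lambda^{2/3}n^{1/6}$ satisfying (A2) works, so $k$ can be chosen before training.

(3) Eqs. (5)–(7) hold for arbitrary classifiers, however their mistakes depend on one another or on the position.

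## 4. VARIANTS AND SHARPNESS

### 4.1 Averaged Training Errors

One may prefer to read Eq. (1) with the average $\bar\epsilon=\epsilon(R)/n$ in place of the sum. Under (A1) and (A2), Eq. (7) gives

$$\mathbb E\|x-\hat x\|\le L/k+14\,\lambda^{4/3}L^{1/3}R^{2/3}(\bar\epsilon+c\kappa^2/n)^{1/3}.$$

For $k\ge a\lambda^{2/3}(\bar\epsilon+1/\sqrt n)^{-1/3}$, this is Eq. (1) with a constant of order $\lambda^{4/3}$. If $\bar\epsilon+c\kappa^2/n\le\lambda^{-4}$, then $\lambda^2\delta\le\lambda^{-2/3}\delta^{1/3}$, and Eq. (6) lets us replace $14\lambda^{4/3}$ by 136.

In general, no proof can remove the factor $\lambda^{4/3}$ from this reading. Take uniform positions, $K_{ij}\equiv1$ and $c=10$. For a disc holding a fraction $p$ of the base sensors,

$$F(u)=u^2+10\big[p(1-u)_++(1-p)(1+u)_+\big].$$

If $p\le2/5$, the minimizer is $-1$ and $e/n=2p$. Otherwise $F(w)\le F(0)$ gives $e/n\le1<5p/2$. Since $\mathbb Ep\le\pi/\lambda^2$, we may take $\bar\epsilon=8/\lambda^2$. As $n\to\infty$, the expression inside the outer $O(\cdot)$ of Eq. (1) then tends to $2L\lambda^{-4/3}$. But $\hat x$ is independent of $x$, so a single coordinate already gives $\mathbb E\|x-\hat x\|\ge L/4$ for every $k$. The constant must be at least $\lambda^{4/3}/8$.

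### 4.2 Observed Training Errors

Eq. (5) holds pointwise, so Eqs. (6) and (7) also hold conditionally on the base sensors, with $\delta$ the conditional error rate. Suppose that $K$ comes from a fixed kernel with $K(x,x)\le\kappa^2$, and that the grid is fixed in advance. Let $g$ be the average over discs of the conditional expected hinge loss minus $e_v/n$. By Eq. (2), $\mathbb Eg\le c\kappa^2/n$.

By Eq. (3), replacing one base sensor moves each $w$ by at most $c\kappa/n$. Every loss lies in $[0,1+\kappa\sqrt c]$, so $g$ changes by at most $t/n$, where $t=1+\kappa\sqrt c+2c\kappa^2$. The inequality of McDiarmid [1989] states that a function of $n$ independent variables with this property satisfies $g\le\mathbb Eg+t\sqrt{\ln(1/\eta)/(2n)}$ with probability at least $1-\eta$. On that event,

$$\delta\le\frac{\max_ve_v+c\kappa^2}{n}+t\sqrt{\frac{\ln(1/\eta)}{2n}}.$$

Substituting in Eq. (7), under the same condition on $k$, gives Eq. (8) for the conditional expectation. Here $\epsilon(R)$ is the observed $\max_ve_v$, and $b$ is increased by $\lambda^4t\sqrt{\ln(1/\eta)/2}$.

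### 4.3 The Boundary

Eq. (1) can fail if the centers are confined to the field while sensors lie on its boundary. Let the positions be uniform on the four corners, with $K_{ij}=\mathbb I(x_i=x_j)$ and $c=10$. The SVM separates into one problem per corner: minimize $u^2+10p(1-yu)_+$, where $p$ is the fraction of base sensors at that corner and $y$ is its label. The solution is $u=y$ when $p\ge1/5$.

Thus, outside an event of exponentially small probability, every training error is zero and every answer is correct. Yet as $k\to\infty$, the estimate tends to the centroid of a quarter disc, at distance $4\sqrt2R/(3\pi)$ from the sensor.

### 4.4 The Intersection Estimate

Nguyen et al. also describe their estimate as the centroid of the intersection of the accepted discs. Suppose $B\ne\emptyset$, and let $z$ be any point of that intersection. Then $B\subseteq A'$, where $A'$ is the set of lattice points within distance $R$ of $z$.

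Comparing areas shows that every disc of radius $R$ holds between $\pi(R/h-1/\sqrt2)^2$ and $\pi(R/h+1/\sqrt2)^2$ lattice points. Hence $|A'\triangle B|=|A'|-|B|\le D+9R/h$. Apply Eq. (4) to $z$ and $A'$. The uncancelled terms now have norm at most $2R$, and $|A'|\ge R^2/(2h^2)$, so

$$\|z-\hat x\|\le37h+4h^2D/R.$$

The right side has expectation at most $37L/k+64L\lambda\delta$, and also $\|z-\hat x\|\le R$. Proposition 3.1 therefore holds, with larger absolute constants, for the rule that returns such a $z$ when one exists and $\hat x$ otherwise.

## 5. DISCUSSION

Under (A1) and (A2), the localization bound follows from the cancellation in Eq. (4) and the exchange of one training point. The cube root in the original analysis arises from treating a single wrong answer as a complete failure. For the mean of the accepted centers, one wrong answer costs only $O(L/|A|)$. The number of classifiers and the number $|A|$ of covering discs both grow like $k^2$, so the error is governed by the grid spacing and the fraction of wrong answers.

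Only Section 2 concerns the learning method. For another classifier, or a kernel that treats base sensors differently from the rest, a bound on the average misclassification probability can be substituted directly into Eq. (6).

## REFERENCES

Allwein, E. L., Schapire, R. E., and Singer, Y. 2000. Reducing multiclass to binary: A unifying approach for margin classifiers. *J. Machine Learn. Res. 1*, 113–141.

Bousquet, O. and Elisseeff, A. 2002. Stability and generalization. *J. Machine Learn. Res. 2*, 499–526.

Bulusu, N., Heidemann, J., and Estrin, D. 2000. GPS-less low cost outdoor localization for very small devices. Tech. Rep. 00-729, Computer Science Department, University of Southern California.

Li, L. and Lin, H.-T. 2006. Ordinal regression by extended binary classification. In *Advances in Neural Information Processing Systems 19*.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

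Nguyen, X., Jordan, M. I., and Sinopoli, B. 2005. A kernel-based learning approach to ad hoc sensor network localization. *ACM Trans. Sensor Netw. 1*, 134–152.

Shalev-Shwartz, S. and Ben-David, S. 2014. *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Tran, D. A. and Nguyen, T. 2008. Localization in wireless sensor networks based on support vector machines. *IEEE Trans. Parallel Distrib. Syst. 19*, 981–994.

Vapnik, V. 1998. *Statistical Learning Theory*. John Wiley & Sons, New York.
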